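# An Exponential Computational–Statistical Gap in Learning the Nash Equilibria of Continuous-Action Graphical Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many perturbed equilibria are needed to learn the set of Nash equilibria of an $n$-player graphical game with quadratic payoffs, without mutual incoherence or any other conditioning assumption on the game. Error is the mean squared distance per player between the learned and the true equilibrium sets, in both directions. With Gaussian equilibrium selection and in-degree $d$, exhaustive search reaches error $\epsilon$ from $O(d\epsilon^{-1}\log(n/\epsilon))$ samples. For rational weights of height $h$, we give a polynomial-time method that uses $h^{O(1/\epsilon)}\log n$ samples. We prove a matching $h^{\Omega(1/\epsilon)}$ lower bound for low-degree polynomial estimators. In particular, on games of in-degree two with weights in $\{\pm1,2,\frac12\}$, an accuracy attainable from $O(\log^2 n)$ samples requires $\Omega(n/\log n)$ samples for all polynomials of degree $n^{1/17}$. Under a published pseudorandomness conjecture, an exponential gap holds against all polynomial-time algorithms for games with real weights. If nature may choose the selection rule, our efficient method is optimal among all estimators.

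## 1 INTRODUCTION

An analyst of a strategic system usually sees noisy records of its outcomes, but not the payoffs behind them. If the outcomes are Nash equilibria, the natural object to infer is the set of all equilibria, including those not yet played.

**Graphical Games.** In a graphical game [KLS01], each payoff depends on a few other players. We consider continuous actions and quadratic payoffs, which are widely used in the economics of networks [BCZ06]. In our model the equilibria form a linear space. Its dimension can be proportional to the number $n$ of players, so a logarithmic number of samples spans almost none of it.

**Learning Graphical Games.** Barik and Honorio [BH19] set three goals for this model: correct recovery of the equilibrium set, polynomial time, and a number of samples logarithmic in $n$. Under mutual incoherence, their block-regularized regression returns a game whose equilibria are $\epsilon$-equilibria of the true game. This guarantee is one-sided, and at a fixed noise level its $\epsilon$ does not vanish as the sample grows. They ask whether the exact equilibrium set can be recovered. We study whether the three goals remain compatible for that target.

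**Related Work.** Discrete-action games are learned from behavior in [HO15, GH17, GH18], and Garg and Jaakkola [GJ16] prove NP-hardness of a max-margin formulation. For continuous actions, Leng et al. [LDWP20] fit quadratic network games, and [BH20] learns nonparametric utilities from noisy payoff values. We know of no earlier computational lower bound for the model of [BH19].

Sparse subspace estimation [VL13, VCLR13] assumes that the subspace has a sparse basis, and the gap for sparse principal components is quadratic [BR13]. Here only the equations defining the subspace are sparse.

Our upper bound uses Lück's determinant argument [Lüc94], a relative of Morgenstern's bound for linear circuits [Mor73]. Our lower bound is in the low-degree estimation model of Schramm and Wein [SW22]. It hides a fast, random-looking rotation inside a game. Such rotations are the subject of Vaikuntanathan and Zamir's work on trapdoored matrices [VZ26]; see also [PSV26]. Imitating Haar measure by Hadamard transforms, random signs and random permutations is an established idea [AC09, NHKW17, MPSY24, DCM26], and we prove the version that we need.

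**Our Contribution.** We obtain the following for $T$ samples. The height $h$, defined in Section 2, measures the size and precision of the weights.

1. **Sample complexity.** Without a limit on computation, the error is $O(d\log(nT)/T)$ for every game of in-degree $d$, under Gaussian selection.
2. **Computational efficiency.** A semidefinite program has error $O(\log h/\log T)$ once $T\ge C\log^2 n$. Polynomials of degree $T^{1/16}$ cannot improve on this rate, even when $T$ is nearly linear in $n$.
3. **Correctness.** For bounded in-degree, the same rate is attained in polynomial time by a sparse game all of whose equilibria are *exact* equilibria of the true game.

The two sides of the second claim have a common cause. Players whose actions have amplitude $1/\mathrm{poly}(T)$ can carry out a computation that the noise conceals. Amplifying its output to a visible size takes about $\log T/\log h$ players per dimension. The determinant argument shows that no game can amplify more cheaply.

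## 2 PRELIMINARIES

**Parametric Payoffs.** There are $n\ge2$ players with actions $x_i\in\mathbb R$. A game $\mathscr G$ is a matrix $W\in\mathbb R^{n\times n}$ with zero diagonal, and its payoffs are
$$u_i(x)=-\Big(x_i-\sum_j W_{ij}x_j\Big)^2 .$$
Its set of pure-strategy Nash equilibria is $V=\mathrm{NE}(\mathscr G)=\ker(I-W)$. We write $P$ for the orthogonal projection onto $V$.

In [BH19] the actions also obey a non-binding budget. The equilibrium set is then a neighborhood of $0$ in $V$, and learning it amounts to learning $V$. A game with $k$-dimensional actions has the same equilibria as a scalar game with $nk$ players and $k$ times the in-degree, so our upper bounds cover it too.

The game has *in-degree* at most $d$, where $1\le d<n$, if each row of $W$ has at most $d$ nonzero entries. It has *height* at most $h$, an integer, if each row of $I-W$ has a nonzero multiple that is an integer vector of $\ell_1$-norm at most $h$. For example, if every player matches the average of $d$ neighbors, the height is $2d$. Bounded height allows nonzero singular values of $I-W$ that are exponentially small in $n$.

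**Sampling.** We observe $x^t=x^{*t}+e^t$ for $t=1,\dots,T$, where $x^{*t}\in V$ and $e^t$ is noise. An estimator returns an $n\times n$ matrix $\hat P$, and
$$\mathrm{err}(\hat P)=\tfrac1n\|\hat P-P\|_F^2 .$$
Suppose that $\hat P$ projects onto $\hat V$, and let $g$ and $\hat g$ be standard Gaussian vectors in $V$ and $\hat V$. Then
$$n\cdot\mathrm{err}(\hat P)=\mathrm E\,\mathrm{dist}(\hat g,V)^2+\mathrm E\,\mathrm{dist}(g,\hat V)^2 .$$
Thus both spurious and missed equilibria are charged. Replacing a general $\hat P$ by a nearest orthogonal projection multiplies the error by at most four.

**Norms and Notations.** We write $\|A\|_F$, $\|A\|_{\rm op}$ and $\|A\|_{\max}$ for the Frobenius norm, the spectral norm and the largest absolute entry, and put $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants. An estimator has *degree* at most $D$ if each entry of $\hat P$ is a polynomial of total degree at most $D$ in the $nT$ observed numbers. Its coefficients are arbitrary.

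## 3 MAIN RESULT

We use two assumptions on the sampling. Neither restricts the game.

**Assumption 1 (Exploration).** The pairs $(x^{*t},e^t)$ are independent over $t$. The noise $e^t$ is independent of $x^{*t}$, with mean zero and covariance $\sigma^2I$. Each coordinate of $x^t$ has sub-Gaussian norm at most $b$. Finally,
$$\Sigma\triangleq\frac1T\sum_t\mathrm E\big[x^{*t}x^{*t\top}\big]\succeq\theta P .$$
The numbers $\sigma$, $b$ and $\theta>0$ are known.

**Assumption 2 (Gaussian selection).** The vectors $x^{*t}\sim N(0,P)$ and $e^t\sim N(0,I)$ are all independent.

Some exploration is necessary, because $0$ is an equilibrium of every game. Assumption 2 is the special case in which nature favors no direction in $V$. It gives $\theta=\sigma=1$ and $b=O(1)$.

For a sufficiently large absolute constant $C_0$, put
$$\hat\Gamma=\frac1T\sum_t x^tx^{t\top}-\sigma^2I,\qquad \tau=C_0b^2\sqrt{\frac{\log n}{T}} .$$
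Our efficient estimator seeks the largest equilibrium space compatible with the data. It returns the matrix $Q$ from an optimal pair of symmetric matrices in
$$\max_{Q,X}\ \mathrm{tr}\,Q\quad\text{subject to}\quad 0\preceq Q\preceq I,\quad \theta Q\preceq X,\quad \|X-\hat\Gamma\|_{\max}\le\tau. \tag{1}$$
This program uses neither $d$ nor $h$.

**Theorem 1.** *The following claims hold.*

*(a) Under Assumption 2, there is an estimator such that, for every game of in-degree at most $d$ with arbitrary real weights,*
$$\mathrm E\,\mathrm{err}(\hat P)\le C\,\frac{d\log(nT)}{T}.$$

*(b) Let Assumption 1 hold with $T\ge\log n$ and $\tau<\theta$, and let $h\ge2$. For every game of height at most $h$, with probability at least $1-1/n$, the solution of (1) satisfies*
$$\mathrm{err}(\hat P)\le\frac{22\log h}{\log(\theta/\tau)}.$$

*(c) Let $h\ge3$ and $K\ge32$ be integers, and let $n\ge ChK\log K$. There is a random game of height at most $h$, with $\dim V$ deterministic, that has the following property. Under Assumption 2 with $T\le K$, every estimator of degree at most $K^{1/16}$ satisfies*
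$$\mathrm E\,\mathrm{err}(\hat P)\ \ge\ \frac{\dim V}{24n}\ \ge\ c\min\Big\{1,\frac{\log h}{\log K}\Big\}.$$
*For $h=3$, all in-degrees and out-degrees are at most two, and all nonzero weights lie in $\{\pm1,2,\frac12\}$.*

Under Assumption 2 we have $\log(\theta/\tau)\ge\frac14\log T$ once $T\ge C\log^2n$. Hence (b) and (c) give the same rate $\log h/\log T$ throughout the range
$$\max\{h,\,C\log^2n\}\le T\le \frac{cn}{h\log n}.$$

**Proof.** The lemmas stated along the way are proved in Appendices A and B.

**Claim (a).** The map $W\mapsto P$ is discontinuous, so we cover the projections directly.

**Lemma 1 (A small net).** *There is a set $\mathcal N$ of orthogonal projections with $\log|\mathcal N|\le Cnd\log(nT)$ such that every game of in-degree at most $d$ has some $P'\in\mathcal N$ with $\|P'-P\|_F\le1/T$.*

Let $\hat P$ minimize $\|Q-\hat\Gamma\|_F$ over $Q\in\mathcal N$, and put $E=\hat\Gamma-P$. Comparing $\hat P$ with $P'$ gives
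$$\|\hat P-P\|_F^2\le\|P'-P\|_F^2+2\langle E,\hat P-P'\rangle. \tag{2}$$
For fixed $Q\in\mathcal N$, the variable $\langle E,Q-P'\rangle$ equals $g^\top Ag-\mathrm{tr}A$, where $g$ is standard Gaussian and
$$A=\tfrac1T\, I_T\otimes(P+I)^{1/2}(Q-P')(P+I)^{1/2}.$$
We have $\|A\|_F\le2\|Q-P'\|_F/\sqrt T$ and $\|A\|_{\rm op}\le2/T$. The Hanson–Wright inequality [RV13] states that
$$|g^\top Ag-\mathrm{tr}A|\le C\big(\|A\|_F\sqrt u+\|A\|_{\rm op}u\big)$$
with probability at least $1-2e^{-u}$.

Take $u=\log(eT|\mathcal N|)$, and write $w=\sqrt{u/T}$ and $a=\|\hat P-P\|_F$. By a union bound and (2), with probability at least $1-1/T$,
$$a^2\le w^2+C\big((a+w)w+w^2\big).$$
Thus $a^2\le Cu/T$ on this event. The error of a projection is always at most one, and (a) follows.

**Claim (b).** We have $\mathrm E\hat\Gamma=\Sigma$, and each product $x_i^tx_j^t$ has sub-exponential norm at most $b^2$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,
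$$\|\hat\Gamma-\Sigma\|_{\max}\le\tau/2. \tag{3}$$
We work on this event. The next lemma takes the place of a condition number.

**Lemma 2 (Approximate solutions of integer equations).** *Let $h\ge2$ and $0<\rho<1$. Let $B$ be an integer matrix with $n$ columns and at most $n$ rows, each of $\ell_1$-norm at most $h$. Let $\Pi$ project onto its row space. If $0\preceq Q\preceq I$ and $\langle Q,B^\top B\rangle\le2\rho h^2n$, then*
$$\mathrm{tr}(Q\Pi)\le\frac{11\,n\log h}{\log(1/\rho)}.$$

Let $B$ consist of the rows of $I-W$, scaled to integer vectors of $\ell_1$-norm at most $h$. Then $\Pi=I-P$ and $B\Sigma=0$. The absolute entries of $B^\top B$ sum to at most $h^2n$. For an optimal pair $(Q,X)$ we therefore have
$$\theta\langle Q,B^\top B\rangle\le\langle X,B^\top B\rangle=\langle X-\Sigma,B^\top B\rangle\le2\tau h^2n .$$
The pair $(P,\Sigma)$ is feasible, so $\mathrm{tr}\,Q\ge\mathrm{tr}\,P$. Since $Q^2\preceq Q$,
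$$\|Q-P\|_F^2\le\mathrm{tr}\,Q-2\,\mathrm{tr}(QP)+\mathrm{tr}\,P\le2\,\mathrm{tr}\big(Q(I-P)\big). \tag{4}$$
Lemma 2 with $\rho=\tau/\theta$ proves (b).

**Claim (c): choice of parameters.** Let $r$ be the largest power of two with $r+1\le h$. Then $r^2\ge2r\ge h$. Let $m=r^\ell$ be the smallest power of $r$ that is at least $2K$. We have
$$64\le m\le2hK,\qquad T\le m/2,\qquad \ell\le1+3\log K/\log h. \tag{5}$$
Let $H_r$ be the $\pm1$ Walsh–Hadamard matrix of order $r$. Put $F_j=I_{r^{j-1}}\otimes H_r\otimes I_{r^{\ell-j}}$ for $1\le j\le\ell$. Each $F_j$ is $\sqrt r$ times an orthogonal matrix and has $r$ entries $\pm1$ in each row. The product $H=m^{-1/2}F_\ell\cdots F_1$ is the orthogonal Walsh–Hadamard matrix of order $m$. With independent uniform signed permutation matrices $S_0,\dots,S_{24}$, define
$$M=S_{24}HS_{23}H\cdots S_1HS_0. \tag{6}$$

**Lemma 3 (Comparison with Haar measure).** *Let $m\ge64$ be a power of two, and let $O$ be Haar distributed on the orthogonal group. If $F$ is a nonnegative polynomial of degree at most $2m^{1/16}$ in the entries of an $m\times m$ matrix, then*
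$$|\mathrm EF(M)-\mathrm EF(O)|\le\frac{\mathrm EF(O)}{m-1}.$$

The error in Lemma 3 is relative. It can therefore be applied to the risk of a polynomial estimator, however large its coefficients are.

**Lemma 4 (Input–output pairs do not reveal $M$).** *Let $m\ge64$ be a power of two, $T\le m/2$ and $\kappa>0$. Fix a linear map $\Lambda$ and vectors $z^1,\dots,z^T\in\mathbb R^m$. Let the $e^t$ be standard Gaussian vectors, independent of each other and of $M$. Every matrix-valued polynomial $f$ of degree at most $m^{1/16}$ satisfies*
$$\mathrm E\,\Big\|f\Big(\big(\Lambda(z^t,Mz^t)+e^t\big)_{t\le T}\Big)-\frac M\kappa\Big\|_F^2\ge\frac{0.49\,m}{\kappa^2}.$$

**Claim (c): the game.** A *block* has layers $y_0,\dots,y_R$ of $m$ players each, where $R=42\ell+25$. For $j\ge1$, the best responses in layer $j$ are $y_j=G_jy_{j-1}$. The matrices $G_j$ come in three phases:

- *Attenuation:* $15\ell$ copies of $I/r$.
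- *Mixing:* the $24\ell$ factors $F_i$ and the 25 factors $S_i$ of $m^{12}M$, in the order in which they act.
- *Amplification:* $3\ell$ copies of $rI$.

Layer $0$ responds by $y_0=ry_1$, which repeats the equations of layer $1$. Every equation has height at most $r+1\le h$. For $h=3$ we have $r=2$, which gives the stated degrees and weights.

The equilibria of the block are the vectors $Jz=(J_0z,\dots,J_Rz)$ with $z\in\mathbb R^m$, where $J_j=G_j\cdots G_1$. In particular, $J_0=I$ and $J_R=M$. Each $J_j$ is a deterministic scalar $a_j>0$ times an orthogonal matrix.

In the mixing layers $a_j\le m^{-3}$, so these layers contribute at most $49\ell m^{-6}\le m^{-4}$ to $\kappa\triangleq\sum_ja_j^2$. The other layers contribute two geometric series, each at most $4/3$. Hence $1\le\kappa\le3$. Since $J^\top J=\kappa I$, the equilibrium projection of the block is $JJ^\top/\kappa$. Its submatrix in position $(R,0)$ is $M/\kappa$.

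The game consists of $\lfloor n/(m(R+1))\rfloor\ge1$ independent blocks. The remaining players have no in-neighbors and play $0$. As $R+1\le68\ell$,
$$\dim V\ge\frac{n}{136\,\ell}. \tag{7}$$

**Claim (c): the risk.** Fix a block, and condition on the observations of all other players. These are independent of the block and its observations. The submatrix of $\hat P$ in position $(R,0)$ becomes a polynomial $f$ of degree $D\le m^{1/16}$ in the observations of this block. We can write those observations as
$$\kappa^{-1/2}Jz^t+e^t=\Lambda(z^t,Mz^t)+v^t+e^t ,$$
where the $z^t\sim N(0,I_m)$ are independent of each other, of the game and of the noise. Here $v^t$ is the signal in the mixing layers. Every other layer carries a fixed multiple of $z^t$ or $Mz^t$, so $\Lambda$ is a fixed linear map.

The vector $v=(v^t)_t$ depends on the individual factors $S_i$, but its norm does not. Indeed, $\|v\|_2^2=\kappa'\sum_t\|z^t\|_2^2$ for a deterministic $\kappa'\le m^{-4}$. In particular, $\mathrm E\|v\|_2^2\le m^{-2}$.

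**Lemma 5 (Small shifts).** *If $g$ is a polynomial of degree at most $D$ and $e$ is standard Gaussian, then for every vector $v$,*
$$\mathrm E\,g(e+v)^2\ge \exp(-2\sqrt D\|v\|_2)\,\mathrm E\,g(e)^2 .$$

Fix the $z^t$ and the $S_i$, and apply Lemma 5 to every entry of $f-M/\kappa$ to remove $v$. Then average over the $S_i$ using Lemma 4. Finally, average over the $z^t$ using Jensen's inequality. This gives
$$\mathrm E\Big\|f-\frac M\kappa\Big\|_F^2\ge\frac{0.49\,m}{9}\,\mathrm E\exp(-2\sqrt D\|v\|_2)\ge\frac{0.49\,m}{9}\,e^{-2/\sqrt m}\ge\frac m{24}.$$
Summing over the blocks yields $\mathrm E\|\hat P-P\|_F^2\ge\dim V/24$. Now (5) and (7) prove (c). ∎

We add three complements, proved in Appendix A. The first returns an actual game and strengthens the $\epsilon$-equilibria of [BH19] to exact equilibria.

**Theorem 2 (Exact equilibria).** *In the setting of Theorem 1(b), let the in-degree be at most $d$, with $d$ and $h$ known. In time $T(nh)^{O(d)}$ and with probability at least $1-1/n$, one can compute a game $\hat{\mathscr G}$ of in-degree at most $d$ and height at most $h$ such that*
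$$\mathrm{NE}(\hat{\mathscr G})\subseteq\mathrm{NE}(\mathscr G),\qquad \dim\mathrm{NE}(\mathscr G)-\dim\mathrm{NE}(\hat{\mathscr G})\le\frac{11\,n\log h}{\log(\theta/\tau)}.$$

The second shows that under Assumption 1 alone, no amount of computation improves on the rate of (1).

**Theorem 3 (Selection chosen by nature).** *Let $h\ge3$, $K\ge32$, $n\ge(ChK\log K)^2$ and $T\le\frac12K\log n$. For every estimator there are a game of height at most $h$ and an i.i.d. selection of equilibria in $\{0,\pm1\}^n$, with $\Sigma\succeq2P$, such that*
$$\mathrm E\,\mathrm{err}(\hat P)\ge c\min\{1,\log h/\log K\}.$$
*This holds even without noise.*

The third concerns the class $\mathcal C_n$ of $n$-player games with in-degree at most two and real weights in $[-1,1]$.

**Theorem 4 (Real weights).** *Let Assumption 2 hold.*

*(a) For integers $K\ge32$ and $n\ge CK\sqrt{\log K}$, there is a random game in $\mathcal C_n$ on which every estimator of degree at most $K^{1/16}$ with $T\le K$ has $\mathrm E\,\mathrm{err}(\hat P)\ge c/\sqrt{\log K}$.*

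*(b) Let $m\ge4$, $n=5m+6s$ and $T\le m/2$. Suppose that an estimator has $\mathrm E\,\mathrm{err}(\hat P)\le m/(1000n)$ on every game in $\mathcal C_n$. Then there is a test on $m\times m$ matrices that calls the estimator once and otherwise runs in polynomial time. It accepts every product of $s$ coordinate-plane rotations with probability at least $0.9$. It accepts a Haar matrix in $SO(m)$ with probability at most $1/2$.*

Claim (a) shows that, for low-degree estimators, bounding the weights is not enough to obtain the rate $1/\log T$.

Vaikuntanathan and Zamir [VZ26] conjecture that a short product of random plane rotations (Kac's walk) is computationally indistinguishable from a Haar matrix. Suppose that this holds for some $s=m\,\mathrm{polylog}\,m$. By (b), there is then an accuracy $1/\mathrm{polylog}\,n$ that no polynomial-time algorithm reaches from $m/2=n/\mathrm{polylog}\,n$ samples. By Theorem 1(a), $\mathrm{polylog}\,n$ samples suffice for it statistically.

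**Sample and Time Complexity.** Fix $b$ and $\theta$. Exhaustive search reaches error $\epsilon$ from $O(d\epsilon^{-1}\log(n/\epsilon))$ Gaussian samples. Program (1) reaches it from $O(h^{44/\epsilon}\log n)$ samples.

On event (3), the feasible set of (1) is bounded and contains the interior point $Q=\frac{\tau}{8\theta}I$, $X=\Sigma+\frac\tau4I$, with inverse polynomial margin. The ellipsoid method therefore finds a feasible point within $\eta$ of the optimal value in time polynomial in $n$, $T$ and $\log(1/\eta)$. By (4), this adds at most $\eta/n$ to the error.

For $h=3$ and $\epsilon=c/\log n$, Theorem 1 separates $O(\log^2n)$ samples from $\Omega(n/\log n)$ samples, against all polynomials of degree $n^{1/17}$ for large $n$. This lower bound is optimal up to logarithmic factors, since the quadratic estimator $\hat\Gamma$ has expected error at most $4(n+1)/T$.

**Concluding Remarks.** Theorem 1(c) is unconditional, but it concerns polynomials. Such bounds are evidence about general efficient algorithms, and they can mislead [JV26]. We also do not claim that (1) is a low-degree estimator. Two questions remain. One is whether the exponential gap follows from an assumption such as learning with errors. The other is whether an efficient method attains the rate $1/\sqrt{\log T}$ for arbitrary real weights.

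## A Proofs of Theorems and Lemmas

### A.1 Proof of Lemma 1

We use Warren's theorem [War68], in the form that allows zero signs [Alo95]. It states that $N\ge p$ real polynomials of degree at most $k$ in $p$ variables realize at most $(8ekN/p)^p$ sign vectors in $\{-,0,+\}^N$.

For each game, choose a maximal independent set of rows of $I-W$, and call the resulting matrix $B$. There are at most $(n+1)^{n(d+1)}$ possibilities for its size and support. Fix one, and regard the entries of $B$ as being among $p=n(d+1)$ variables. With $\Delta=\det(BB^\top)>0$,
$$\Delta P=\Delta I-B^\top\mathrm{adj}(BB^\top)B .$$
So $\Delta$ and all $\Delta P_{ij}$ are polynomials of degree at most $2n$.

Consider the $n^2(2nT+1)$ polynomials $\Delta P_{ij}-u\Delta$, where $u\in\frac1{nT}\mathbb Z\cap[-1,1]$. Two games with the same support and the same sign vector have projections within $1/(nT)$ entrywise, hence within $1/T$ in Frobenius norm. Put one projection in $\mathcal N$ for each support and sign vector that occur. Warren's bound gives the stated size. ∎

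### A.2 Proof of Lemma 2

If $\rho>h^{-8}$, the claimed bound exceeds $n$. So assume $\rho\le h^{-8}$.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $B^\top B$, and suppose that $N$ of them lie in $(0,\sqrt\rho\,]$. Following [Lüc94], note that the product of the nonzero eigenvalues is, up to sign, a nonzero coefficient of an integer polynomial. It is therefore at least one. Since $\sum_i\lambda_i\le h^2n$, the arithmetic–geometric mean inequality gives
$$1\le\rho^{N/2}\prod_i(1+\lambda_i)\le\rho^{N/2}(1+h^2)^n\le\rho^{N/2}h^{3n}.$$
Thus $N\le6n\log h/\log(1/\rho)$. Computing the trace in an eigenbasis of $B^\top B$,
$$\mathrm{tr}(Q\Pi)\le N+\frac{\langle Q,B^\top B\rangle}{\sqrt\rho}\le N+2h^2\sqrt\rho\,n\le N+2\rho^{1/4}n .$$
Finally, $2\rho^{1/4}\log(1/\rho)\le8/e\le5\log h$. ∎

### A.3 Proof of Lemma 3

Let $\mathcal T_t\subseteq(\mathbb R^m)^{\otimes t}$ be the space of *traceless* tensors, those annihilated by the contraction of any two positions. It is invariant under the orthogonal group. For a uniform signed permutation $S$, the operator $\mathsf A=\mathrm E\,S^{\otimes t}$ is the orthogonal projection onto the tensors fixed by all signed permutations. It preserves $\mathcal T_t$, and it vanishes for odd $t$.

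**Step 1: invariant traceless tensors have small $\ell_1$-norm.** Let $t\ge2$ be even, and let $\xi\in\mathcal T_t$ be a unit tensor with $\mathsf A\xi=\xi$. We claim that
$$\|\xi\|_1\le(t/2)^t\,m^{t/8}. \tag{8}$$

For a partition $\pi$ of $\{1,\dots,t\}$ with $|\pi|$ parts, let $\Omega_\pi$ be the set of index tuples whose pattern of equalities is exactly $\pi$. By invariance, $\xi$ is constant on $\Omega_\pi$, and it is zero there unless every part has even size. Call such partitions even. With $w_\pi=\sum_{i\in\Omega_\pi}\xi_i$, we have $\|\xi\|_1=\sum_{\pi\text{ even}}|w_\pi|$.

We show by induction on $|\pi|$ that $|w_\pi|\le(|\pi|-1)!\,m^{t/8}$ for even $\pi$.

If $\pi$ has no part of size two, then $|\pi|\le t/4$. Cauchy–Schwarz gives $|w_\pi|\le|\Omega_\pi|^{1/2}\le m^{t/8}$.

Otherwise, let $\{p,q\}$ be a part. Sum $\xi_i$ over all tuples with $i_p=i_q$ whose other positions have the pattern prescribed by $\pi$. This sum is zero because $\xi$ is traceless. The common value $i_p=i_q$ is either new or equal to the value on exactly one other part. Therefore
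$$w_\pi+\sum_{\pi'}w_{\pi'}=0,$$
where $\pi'$ ranges over the $|\pi|-1$ partitions obtained by merging $\{p,q\}$ with another part. Each is even and has $|\pi|-1$ parts. This completes the induction; when $|\pi|=1$, the sum is empty.

Numbering the parts of even partitions in all possible ways produces distinct maps $\{1,\dots,t\}\to\{1,\dots,t/2\}$. Hence $\sum_{\pi\text{ even}}|\pi|!\le(t/2)^t$, and (8) follows.

**Step 2: contraction.** Let $1\le t\le2m^{1/16}$. All entries of $H^{\otimes t}$ have absolute value $m^{-t/2}$. For invariant unit tensors $\xi,\zeta\in\mathcal T_t$, inequality (8) gives
$$|\langle\xi,H^{\otimes t}\zeta\rangle|\le m^{-t/2}(t/2)^{2t}m^{t/4}\le m^{-t/8}.$$
Since $\mathrm EM^{\otimes t}=(\mathsf AH^{\otimes t}\mathsf A)^{24}$, the restriction of $\mathrm EM^{\otimes t}$ to $\mathcal T_t$ has norm at most $m^{-3t}$.

**Step 3: Fourier expansion.** The orthogonal complement of $\mathcal T_t$ is spanned by the images of the adjoints of the contractions. Each is an equivariant image of $(\mathbb R^m)^{\otimes(t-2)}$. By induction, every irreducible constituent of $(\mathbb C^m)^{\otimes t}$ occurs in the complexification of some $\mathcal T_{t'}$ with $t'\le t$.

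On the orthogonal group, $F$ is a linear combination of matrix coefficients of tensor powers of order at most $2m^{1/16}$. Schur orthogonality gives the finite expansion
$$F(U)=\sum_\phi(\dim\phi)\,\mathrm{tr}\big(\hat F(\phi)\phi(U)\big),\qquad\hat F(\phi)=\mathrm E\big[F(O)\phi(O)^*\big],$$
over the inequivalent irreducible unitary constituents $\phi$ of these powers. The trivial representation contributes $\mathrm EF(O)$. Since $F\ge0$, we have $\|\hat F(\phi)\|_{\rm op}\le\mathrm EF(O)$.

Assign each nontrivial $\phi$ to one $t\in[1,2m^{1/16}]$ for which it occurs in the complexification of $\mathcal T_t$. Step 2 gives $\|\mathrm E\phi(M)\|_{\rm op}\le m^{-3t}$. The dimensions of the representations assigned to $t$ sum to at most $m^t$. Therefore
$$|\mathrm EF(M)-\mathrm EF(O)|\le\mathrm EF(O)\sum_{\phi\ne1}(\dim\phi)^2\|\mathrm E\phi(M)\|_{\rm op}\le\mathrm EF(O)\sum_{t\ge1}m^{-t}.$$
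The last sum equals $1/(m-1)$. ∎

### A.4 Proof of Lemma 4

Let $F(M)$ be the stated squared error, averaged over the noise only. It is a nonnegative polynomial in $M$ of degree at most $2m^{1/16}$.

Let $U$ be the reflection that fixes the span of the $z^t$ and negates its orthogonal complement. The matrices $O$ and $OU$ have the same law and produce the same input to $f$. For any value $A$ of $f$,
$$\Big\|A-\frac O\kappa\Big\|_F^2+\Big\|A-\frac{OU}\kappa\Big\|_F^2\ge\frac{\|I-U\|_F^2}{2\kappa^2}\ge\frac{2(m-T)}{\kappa^2}.$$
Hence $\mathrm EF(O)\ge m/(2\kappa^2)$. By Lemma 3, $\mathrm EF(M)\ge\frac{62}{63}\mathrm EF(O)\ge0.49\,m/\kappa^2$. ∎

### A.5 Proof of Theorem 2

We work on event (3). List the set $\mathcal A$ of integer vectors $a$ with at most $d+1$ nonzero entries such that $\|a\|_1\le h$ and $a^\top\hat\Gamma a\le\tau h^2$. There are $(nh)^{O(d)}$ candidates to test. The scaled rows of $I-W$ all belong to $\mathcal A$, so $\hat V\triangleq\mathcal A^\perp\subseteq V$.

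Let the rows of $B$ be a maximal independent subset of $\mathcal A$, and let $\hat P$ project onto $\hat V=\ker B$. Every $a\in\mathcal A$ satisfies
$$\theta\,a^\top Pa\le a^\top\Sigma a\le2\tau h^2 .$$
Lemma 2, applied with $Q=P$ and $\rho=\tau/\theta$, now bounds
$$\dim V-\dim\hat V=\mathrm{tr}\big(P(I-\hat P)\big)$$
as claimed.

It remains to realize $\hat V$ by a game. Choose a nonzero term in the expansion of a nonzero maximal minor of $B$. It assigns the rows $a$ of $B$ to distinct players $i$ with $a_i\neq0$. Give each remaining player $i$ any $a\in\mathcal A$ with $a_i\ne0$; the true row of that player shows that one exists. Put $\hat W_{ij}=-a_j/a_i$ for $j\ne i$. The rows of $I-\hat W$ have the same span as $\mathcal A$, so this game has equilibrium set $\hat V$. Its in-degree and height are as required. ∎

### A.6 Proof of Theorem 3

Take $r,m,\ell$ and $F_j$ as in the proof of Theorem 1(c). Let $q=\lfloor n/(2m(\ell+1))\rfloor$. The hypothesis on $n$ gives $q\ge2\sqrt n$.

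Form $q$ left blocks and $q$ right blocks. Each has layers $y_0,\dots,y_\ell$ of $m$ players, with best responses $y_j=F_jy_{j-1}$ for $j\ge1$. Draw independent uniform permutations $\pi_1,\dots,\pi_m$ of $\{1,\dots,q\}$. Player $p$ in layer $0$ of left block $a$ and player $p$ in layer $0$ of right block $\pi_p(a)$ copy each other. All remaining players play $0$. The height is at most $r+1$.

Let $v_{a,p}$ be the equilibrium in which this pair plays $1$ and all other layer-$0$ players play $0$. These vectors form an orthogonal basis of $V$. Their entries lie in $\{0,\pm1\}$, and their common squared norm is $2\sum_{j=0}^\ell r^j\ge2m$.

Nature draws a uniform $p$ and independent uniform signs $\omega_a$, and plays $\sum_a\omega_av_{a,p}\in\{0,\pm1\}^n$. Then
$$\Sigma=\frac1m\sum_{a,p}v_{a,p}v_{a,p}^\top\succeq2P .$$

Suppose that $p$ is drawn $T_p$ times. Given the data, $\pi_p$ is uniform among the permutations that match blocks with equal sign histories in these rounds. There are at most $2^{T_p}$ histories. A conditionally independent copy $\pi_p'$ agrees with $\pi_p$ at one place per occurring history, in expectation.

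Since $\mathrm ET_p\le\frac14\log n$, Markov's inequality gives $2^{T_p}\le\sqrt n\le q/2$ with probability at least $1/2$. So the expected number of pairs $(a,p)$ with $\pi_p(a)\ne\pi_p'(a)$ is at least $mq/4$.

For each $p$, take as an orthonormal basis the normalized left and right halves of the vectors $v_{a,p}$, indexed by their blocks. In this basis, the corresponding part of $P$ is
$$\frac12\begin{pmatrix}I&Y^\top\\Y&I\end{pmatrix},$$
where $Y$ is the permutation matrix of $\pi_p$. Thus, if $P'$ is the projection for $\pi'$, then $\|P-P'\|_F^2$ is exactly the number of disagreements. The risk of any estimator is at least the expected posterior variance, so
$$\mathrm E\|\hat P-P\|_F^2\ge\tfrac12\mathrm E\|P-P'\|_F^2\ge\frac{mq}8\ge\frac{n}{32(\ell+1)} .$$
Some fixed choice of the permutations has at least this risk. The bound on $\ell$ in (5) completes the proof. ∎

### A.7 Proof of Theorem 4

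**From circuits to games.** Suppose that an orthogonal matrix $M$ of order $m$ is computed by a circuit with $s'$ gates of the form $\alpha u+\beta v$.

Given a player $w$ and a number $\lambda\ge1$, consider two players with best responses
$$y=y',\qquad y'=(1-1/\lambda)y+w .$$
In equilibrium $y=y'=\lambda w$. Call this pair an amplifier. A gate can be simulated by three players: one plays $(\alpha u+\beta v)/\lambda$ with $\lambda=\max\{1,|\alpha|+|\beta|\}$, and an amplifier follows.

Fix $\delta\in(0,1)$. Represent each input $z_i$ by two players who copy each other, and add a player who plays $\delta z_i$. Run the circuit on $\delta z$, and amplify its outputs by $1/\delta$. This is a game in $\mathcal C_{5m+3s'}$. Its equilibria are the vectors
$$(z,\ z,\ Mz,\ Mz,\ \delta Lz),$$
where $L$ does not depend on $\delta$. As $\delta\to0$, its projection $P_\delta$ tends to $P_0(M)=\frac14JJ^\top$, where $Jz=(z,z,Mz,Mz,0)$. One fixed submatrix of $P_0(M)$ equals $M/4$.

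**Claim (a).** The $\pm1$ Walsh–Hadamard matrix of order $m$ has a linear circuit with rational coefficients and $O(m\sqrt{\log m})$ wires, hence with that many gates. This is contained in [Ye26, Theorem 14.1], where the gate bound is credited to Alman.

Let $m$ be the least power of two that is at least $2K$. Every matrix (6) then has a circuit of a common size $s'=O(m\sqrt{\log m})$. We may assume $T=K$. At $\delta=0$, Lemma 4 with $\kappa=4$ shows that every estimator of degree at most $K^{1/16}$ has expected squared Frobenius error at least $m/33$.

The least such error is the value of a finite-dimensional least-squares problem over the monomials in the observations. Its coefficients are moments that are continuous in $\delta$, since (6) has finitely many outcomes. Its Gram matrix is invertible at $\delta=0$, because the observations have a positive density. The value is therefore continuous at $0$, and it is at least $m/34$ for some $\delta>0$.

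Take $\lfloor n/(5m+3s')\rfloor$ independent copies, and condition on the other copies as in Theorem 1(c). This gives
$$\mathrm E\,\mathrm{err}(\hat P)\ge\frac{m}{68(5m+3s')}\ge\frac{c}{\sqrt{\log K}} .$$

**Claim (b).** We turn the learner into a distinguisher, as is usual in cryptographic hardness of learning [KV94]. Given $M$, draw samples $\frac12Jz^t+e^t$ with standard Gaussian $z^t$ and $e^t$, and run the estimator. Let $\hat M$ be four times the submatrix of $\hat P$ that estimates $M/4$. Accept if $\|\hat M-M\|_F^2\le m/5$.

Suppose that $M$ is a product of $s$ plane rotations. It has a circuit with $2s$ gates, so $P_\delta$ comes from a game in $\mathcal C_n$. On samples from that game, Markov's inequality gives $\|\hat P-P_\delta\|_F^2\le m/100$ with probability at least $0.9$. For small $\delta$, this event implies
$$\|\hat M-M\|_F\le0.4\sqrt m+4\|P_\delta-P_0(M)\|_F\le\sqrt{m/5}.$$
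As $\delta\to0$, the law of these samples converges in total variation to the law used by the test. So the test accepts with probability at least $0.9$.

Now let $M$ be Haar distributed on $SO(m)$. Fix the $z^t$, the noise and any randomness of the estimator. Choose a reflection $U$ that fixes every $z^t$ and negates a subspace of even dimension at least $m/4$. Then $U\in SO(m)$, and $M$ and $MU$ have the same law and yield the same $\hat M$. Since $\|M-MU\|_F\ge\sqrt m>2\sqrt{m/5}$, at most one of the two is accepted. ∎

## B Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 5

Rotate so that $v$ lies along the first axis. In the orthonormal Hermite basis, $\partial_1$ sends the element with multi-index $\alpha$ to $\sqrt{\alpha_1}$ times the element whose first index is lowered by one. Hence the directional derivative $\partial_v$ has norm at most $\sqrt D\|v\|_2$ on polynomials of degree at most $D$, in Gaussian $L^2$.

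By Taylor's formula, translation by $-v$ acts on this space as $\exp(-\partial_v)$. Its norm is therefore at most $\exp(\sqrt D\|v\|_2)$. Apply it to $g(\cdot+v)$ and square the resulting inequality. ∎
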